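# Dichotomies for Querying DL-Lite Knowledge Bases under Optimal-Cost Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the data complexity of individual ontology-mediated queries under the optimal-cost semantics for inconsistent weighted knowledge bases, which is known to be $\Delta_2^p$-complete in the worst case. We consider $\text{DL-Lite}_{\text{bool}}^{\mathcal H}$ ontologies with hard role inclusions, and data with rational weights in binary.

For every coherent ontology, answering an atomic query $B(a)$ is either in P or $\Delta_2^p$-complete, and a decidable criterion tells which. Our main result covers unions of conjunctive queries whose disjuncts are all connected, or which mention no individuals. Arbitrary self-joins are allowed. If the ontology has *free witnesses*, certain answering for such a query is in P, coNP-complete, or NP-hard. This condition holds for all satisfiable ontologies without soft axioms, and for all coherent $\text{DL-Lite}_{\text{core}}^{\mathcal H}$ ontologies in which only disjointness axioms are soft. The polynomial-time cases include queries for which the optimal cost itself is NP-hard to compute.

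## 1 Introduction

In ontology-mediated query answering, a query is evaluated over a dataset (ABox) together with an ontology (TBox). Classical entailment is uninformative when the two are inconsistent. The cost-based semantics of Bienvenu, Bourgaux, and Jean (2024) charges a penalty for each violation of an axiom or assertion. Its principal variant accepts the answers that hold in all interpretations of least cost. If no axiom may be violated, this is consistent query answering over maximum-weight repairs (Bienvenu, Bourgaux, and Goasdoué 2014).

Bienvenu and Manière (2025) determined the data complexity of these semantics for logics from $\text{DL-Lite}_{\text{core}}$ to $\mathcal{ALCHIO}$. They found tractable cases for a fixed cost bound. Under optimal-cost semantics, however, every logic they consider is $\Delta_2^p$-complete, even for instance queries. Choosing a weaker logic therefore does not help, and one must ask which *ontologies and queries* are tractable.

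Under classical semantics, such questions are answered through constraint satisfaction problems (CSPs) (Bienvenu et al. 2014; Lutz and Wolter 2017). The natural tool for costs is the dichotomy for finite-valued CSPs (Thapper and Živný 2016), which Bodirsky, Semanišinová, and Lutz (2024) applied to resilience. But that theorem classifies the computation of an optimum, whereas a query asks about all optimal solutions. The two tasks are independent: either can be easy while the other is hard (Examples 1 and 2). Classifications of inference from optimal solutions or repairs are known in other settings, such as cardinality-minimal propositional models (Creignou, Olive, and Schmidt 2023) and self-join-free queries under primary keys (Koutris and Wijsen 2017). We know of none for optimal-cost semantics, even without soft axioms.

Table 1 summarizes our results. The first row is close to what valued CSP theory provides, and our contribution there is the explicit criterion. Section 4 treats atomic queries. Sections 5 and 6 prove the main theorem. They show that, unless the query is NP-hard, the data can be modified so that the existence of an optimal countermodel forces a linear programming bound to be tight. The problem then becomes equivalent to a classical one.

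| Task | Condition on the TBox | Data complexity |
|---|---|---|
| Bounded-cost satisfiability | coherent | P or NP-complete (Thm. 1) |
| Optimal-cost certain or possible answering of $B(a)$ | coherent | P or $\Delta_2^p$-complete (Thm. 1) |
| Optimal-cost certain answering of a UCQ with connected disjuncts or without individuals | free witnesses | P, coNP-complete, or NP-hard (Thm. 2) |

*Table 1: Results for each fixed weighted $\text{DL-Lite}_{\text{bool}}^{\mathcal H}$ TBox and query. Role inclusions are hard and ABox weights are rational. In the first two rows, it is decidable which case applies.*

## 2 Preliminaries

**Knowledge bases.** A *role* is a role name or its inverse. A *basic concept* is a concept name or $\exists r$ for a role $r$. A $\text{DL-Lite}_{\text{bool}}^{\mathcal H}$ TBox consists of concept inclusions (CIs) between Boolean combinations of basic concepts, and role inclusions (RIs). In $\text{DL-Lite}_{\text{core}}^{\mathcal H}$, CIs have the form $B\sqsubseteq B'$ or $B\sqcap B'\sqsubseteq\bot$. An ABox is a finite set of assertions $A(a)$ and $r(a,b)$. Its individuals are interpreted as themselves.

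**Queries.** An *atomic query* has the form $B(a)$ with $B$ a basic concept. A *UCQ* is a disjunction of Boolean conjunctive queries, possibly with individuals. A disjunct is *connected* if its role atoms connect all its terms. The individuals of a query are assumed to occur in the ABox.

**Known results.** We use the following.

- **(K1)** A rational-valued supermodular function on $\{0,1\}^n$ that can be evaluated in polynomial time can be maximized in polynomial time (Schrijver 2000).
- **(K2)** Deciding whether the last variable is true in the lexicographically greatest model of a satisfiable 3-CNF is $\Delta_2^p$-complete (Krentel 1988).
- **(K3)** Fix an $\mathcal{ALCHI}$ TBox, a union of conjunctive queries with answer variables, and a signature for the data. Deciding whether a tuple is a classical certain answer over an ABox in that signature is in P or coNP-complete. Bienvenu et al. (2014) showed this to be equivalent to the CSP dichotomy, proved by Bulatov (2017) and Zhuk (2020).

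## 3 Cost-Based Semantics and Networks

A weighted TBox $\mathcal T$ gives each axiom a positive integer weight (a *soft* axiom) or weight $\infty$ (a *hard* axiom). We write $\mathcal T_\infty$ for the hard axioms. **Throughout, $\mathcal T$ is in $\text{DL-Lite}_{\text{bool}}^{\mathcal H}$ and all its RIs are hard.**

Assertions have positive rational weights, written in binary, or weight $\infty$. Earlier work uses integer weights. Rational weights amount to letting the input also specify a common multiplier for the TBox weights. Our upper bounds apply to both versions, and without soft axioms the versions are equivalent by scaling.

The *cost* of an interpretation is the total weight of the assertions it violates, plus the weight of each axiom times its number of violations. A query is *certain* (*possible*) if it holds in all (some) interpretations of least cost. *Bounded-cost satisfiability* (BCS) asks whether the least cost is at most a given number. The TBox and query are always fixed.

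**Types.** The *features* are the basic concepts over the symbols of the TBox and query, together with a loop feature for each role name $r$, which holds at $d$ if $r(d,d)$ holds. Features of the form $\exists r$ are *role features*. A *type* is the set of features of some element of some model of $\mathcal T_\infty$. Its cost $c(t)$ is the total weight of the CIs it violates. We discard features that occur in no type. Types are identified with 0/1 vectors, and features with unit vectors.

**Definition 1.** $\mathcal T$ is *coherent* if it has a classical model, and every role that is non-empty in some model of $\mathcal T_\infty$ is non-empty in some classical model of $\mathcal T$. It has *free witnesses* if, in addition, for every type $t$ and every set $S\subseteq t$ of role features, some cheapest type containing $S$ is a subset of $t$.

Coherence provides a type of cost 0, and one containing any given role feature. Every satisfiable TBox without soft axioms has free witnesses.

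So does every coherent $\text{DL-Lite}_{\text{core}}^{\mathcal H}$ TBox in which each soft axiom is either a disjointness axiom or an inclusion whose left side follows from no $\exists r$ by the hard inclusions. Indeed, the hard consequences of $S$ form the least type containing $S$. This type violates only disjointness axioms, and every larger type violates them too.

**Networks.** A *network* $N$ consists of:

- a finite set of individuals;
- for each individual $v$, a non-negative rational vector $y_v$ of *rewards*, indexed by features;
- a set of *edges* $e=r(u,v)$ with $u\ne v$ and positive rational weights $w_e$.

We identify $r(u,v)$ with $r^-(v,u)$, and write $N+\lambda B(v)$ for the result of adding $\lambda$ to the reward for $B$ at $v$.

An *assignment* $s$ gives each individual a type. It *satisfies* $r(u,v)$ if $\exists r\in s(u)$ and $\exists r^-\in s(v)$. Its value is
$$\mathrm{val}(s)=\sum_v\big(y_v\cdot s(v)-c(s(v))\big)+\sum_{e\text{ satisfied}}w_e .$$
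The largest value is $\mathrm{opt}(N)$. For a reward vector $y$, let $\Phi(y)=\max_t\,(y\cdot t-c(t))$. The types attaining this maximum are the *maximizers* of $y$.

Fix a UCQ $q$. A network contains all individuals of $q$ unless it is declared *anonymous*, in which case it contains none and we disregard the disjuncts that mention them.

An assignment $s$ is *clean* if there are a model $\mathcal M$ of $\mathcal T_\infty$ with $\mathcal M\not\models q$ and a map $\pi$ from the individuals to $\mathcal M$ such that:

- $\pi$ respects the individuals of $q$;
- each $s(v)$ is contained in the type of $\pi(v)$;
- every edge satisfied by $s$ holds in $\mathcal M$ under $\pi$.

A network is *good* if some optimal assignment is clean.

**Lemma 1.** *Let $\mathcal T$ be coherent. Given a weighted ABox, one can in polynomial time either detect that the least cost is infinite, or compute a network $N$ on its individuals and a number $W$ such that:*

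1. *the least cost is $W-\mathrm{opt}(N)$;*
2. *the optimal assignments are exactly those induced by least-cost interpretations;*
3. *if $\mathcal T$ has free witnesses, then $q$ is not certain iff $N$ is good.*

*Proof.* Assertions over other symbols can be satisfied for free, and those that need a discarded feature must be violated. Turn the remaining concept assertions and loops into rewards, and the remaining role assertions into edges.

If no type contains the features required by the hard assertions at some individual, the least cost is infinite. Otherwise replace $\infty$ by a number so large that all optimal assignments satisfy the hard assertions. Let $W$ be the resulting total weight of the assertions over the symbols of $\mathcal T$ and $q$.

An interpretation of finite cost induces an assignment $s$ and costs at least $W-\mathrm{val}(s)$. If equality holds, it contains every edge that $s$ satisfies.

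Conversely, let $s$ be optimal, and label each individual $v$ by $s(v)$. Whenever a label contains $\exists r$, attach a fresh $r$-successor labelled by a cost-0 type containing $\exists r^-$, and continue indefinitely. Interpret concept names and loops according to the labels, add the satisfied edges, and close under the RIs. Each element then has its label as its type, so the cost is $W-\mathrm{val}(s)$. This proves (1) and (2), and shows that a least-cost countermodel induces a clean optimal assignment.

Finally, suppose $s$ is clean via $\mathcal M$ and $\pi$. By free witnesses, the label of each fresh successor can be chosen inside the type of a corresponding successor in $\mathcal M$. Then $\pi$ extends to a homomorphism into $\mathcal M$, so the constructed interpretation falsifies $q$. ∎

If the least cost is infinite, all interpretations are optimal and our problems are trivial.

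Conversely, every network can be simulated by an ABox. Replace a reward $\lambda$ for $\exists r$ at $u$ by an edge $r(u,u')$ of weight $\lambda$, with $u'$ fresh. Coherence lets $u'$ supply $\exists r^-$ at cost 0, so the optimum and the optimal assignments on the old individuals are unchanged. With free witnesses, a clean assignment extends cleanly, as in the proof above. We can therefore work with networks for both upper and lower bounds.

## 4 An Explicit Dichotomy for Atomic Queries

Two features $B,B'$, possibly equal, *interact positively* (*negatively*) if
$$\Phi(y+\lambda B+\lambda'B')-\Phi(y+\lambda B)-\Phi(y+\lambda'B')+\Phi(y)\tag{1}$$
is positive (negative) for some $y\ge0$ and $\lambda,\lambda'>0$.

A feature $B$ is *inert* if it does not interact with itself. In that case $\Phi(y+\lambda B)$ is affine in $\lambda$, with slope 1 because $B$ occurs in some type. Hence $\Phi(y+\lambda B)=\Phi(y)+\lambda$, and $B$ interacts with nothing.

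The *interaction graph* has vertices $\exists r$ and $\exists r^-$ for each role name $r$ such that neither is inert. These two vertices are joined by a positive edge. Each interaction between vertices contributes an edge of its sign. We call

- a feature *frustrated* if its component contains a cycle with an odd number of negative edges;
- a feature $\exists r$ *exposed* if $\exists r^-$ interacts with a frustrated feature.

Frustrated features are exposed, since every vertex interacts with itself.

For a set $Z$ of types, let $Z(y)$ be true if some maximizer of $y$ lies in $Z$. We say that $Z$ *depends on* $B$ if $Z(y)\ne Z(y+\lambda B)$ for some $y\ge0$ and $\lambda>0$. All these notions can be decided using linear arithmetic.

**Theorem 1.** *Let $\mathcal T$ be coherent, with hard RIs, and let ABox weights be rational.*

1. *BCS is in P if no feature is frustrated, and NP-complete otherwise.*
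2. *For an atomic query $B(a)$, let $Z$ be the set of types without $B$ (for certain answers) or with $B$ (for possible answers). Answering the query is in P if $Z$ depends on no exposed feature, and $\Delta_2^p$-complete otherwise.*

**Example 1.** For the hard TBox $\{\exists r\sqcap\exists r^-\sqsubseteq\bot,\ \exists r\sqsubseteq A\}$, the feature $\exists r$ is frustrated. BCS is NP-complete, and certain answering of $A(a)$ is $\Delta_2^p$-complete. Yet $\exists x\,A(x)$ is tractable. When the least cost is finite, it is certain iff the ABox has an $A$-assertion or an $r$-assertion between distinct individuals.

By Lemma 1, part (2) concerns whether some optimal assignment has $s(a)\in Z$. Membership in NP and in $\Delta_2^p$ follows by guessing assignments and by binary search.

### 4.1 The Tractable Cases

For $z\in\{0,1\}^{\text{edges}}$, obtain $y_v^z$ from $y_v$ by adding $z_ew_e$ to the reward for $\exists r$, for each edge $e=r(v,u)$. Put
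$$F(z)=\sum_v\Phi(y_v^z)-\sum_e z_ew_e .$$
For bits $p,p'$ we have $pp'=\max_{z\in\{0,1\}}z(p+p'-1)$. Hence $\mathrm{opt}(N)=\max F$. Moreover, $s$ is optimal iff there is a $z$ maximizing $F$ such that each $s(v)$ is a maximizer of $y_v^z$.

**Lemma 2.** *On networks with no edge whose features are frustrated, the optimum can be computed in polynomial time, also subject to a constraint $s(a)=t$.*

*Proof.* If $e$ has an inert feature, $F$ is non-decreasing in $z_e$, so set $z_e=1$.

The features of the other edges lie in components in which every cycle has an even number of negative edges. They can be given signs $\sigma(B)=\pm1$ such that each graph edge $BB'$ has sign $\sigma(B)\sigma(B')$ (Harary 1953). The two features of a network edge receive the same sign.

The mixed difference of $F$ in $z_e,z_{e'}$ is a sum of expressions (1), one for each shared endpoint. After complementing the variables of negative sign, $F$ is therefore supermodular, and (K1) applies.

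To impose $s(a)=t$, remove $a$ and turn each edge $r(a,v)$ with $\exists r\in t$ into a reward at $v$. ∎

**Lemma 3.** *If $Z$ depends on no exposed feature, deleting all edges with frustrated features does not change whether some optimal assignment has $s(a)\in Z$.*

*Proof.* The question is whether $Z(y_a^z)$ holds for some $z$ maximizing $F$. We may fix $z_e=1$ in two cases.

- The edge has an inert feature at an endpoint $v\ne a$. Set $z_e=1$ and choose a new maximizer at $v$. This loses no value and keeps $s(a)$.
- Its feature at $a$ is inert and exposed. Setting $z_e=1$ does not decrease $F$ or change $Z(y_a^z)$.

Divide the remaining variables into $z^1$, for the edges with frustrated features, and $z^2$. An edge of the second group either has both features in an unfrustrated component, or has an inert, unexposed feature at $a$. In both cases neither of its features interacts with a frustrated feature. Therefore
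$$F(z^1,z^2)=F(z^1,0)+F(0,z^2)-F(0,0).$$
Also, $Z(y_a^z)$ is independent of $z^1$, because frustrated features are exposed. The question thus concerns only the maximizers of $F(0,\cdot)$, and is the same after the deletion. ∎

These two lemmas give both polynomial-time bounds.

### 4.2 The Hard Cases

**Lemma 4.** *If $B,B'$ interact with sign $\sigma$, then some strictly positive reward vector has exactly two maximizers $t,t'$, and $(t'_B-t_B)(t'_{B'}-t_{B'})=\sigma$.*

*Proof.* Perturb $y$ in (1) so that it is positive and, for all but finitely many $\tau$, no two types tie at $y+\tau B$ or at $y+\tau B+\lambda'B'$. The piecewise linear function
$$\tau\mapsto\Phi(y+\tau B+\lambda'B')-\Phi(y+\tau B)$$
has slope $\sigma$ on some interval. Choose a generic $\tau$ in it, with unique maximizers $t$ at $y+\tau B$ and $t'$ at $y+\tau B+\lambda'B'$. Then $t'_B-t_B=\sigma$.

Raising the reward for $B'$ does not change the ranking among types that agree on $B'$. So $t$ is the unique best type without $B'$, and $t'$ is the unique best type with $B'$. They tie at an intermediate reward. ∎

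Call an individual with such a reward vector a *bit*. If all further weights touching it are small enough, optimal assignments give it $t$ or $t'$.

Suppose $\exists r$ varies at a bit $u$ and $\exists r^-$ varies at a bit $v$. Add $r(u,v)$ with weight $2\gamma$ and lower these two rewards by $\gamma$. This imposes a penalty $\gamma$ exactly when the two features disagree, so it *ties* them.

Tied bits can follow any walk in the interaction graph. Two occurrences of the same feature are tied through a bit for the opposite feature. In a frustrated component, any two vertices are joined by walks of both signs.

Fix a frustrated $\exists r$. For each Boolean variable $x$, we can thus build a constant-size tree of tied bits with exactly two optimal states, $x=0$ and $x=1$. It contains individuals $u_x,v_x,v'_x$ such that $\exists r$ holds at $u_x$ iff $x=1$, while $\exists r^-$ holds at $v_x$ iff $x=1$ and at $v'_x$ iff $x=0$.

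Edges $r(u_x,v_{x'})$ and $r(u_x,v'_{x'})$ contribute positive multiples of $xx'$ and $x(1-x')$. Changing the reward at $u_x$ contributes linear terms of either sign. So for any quadratic integer polynomial $p$ we obtain a network whose optimal assignments correspond to the maximizers of $p$. Its optimum is a known constant plus $\varepsilon\max p$, where $\varepsilon$ is small and has polynomially many digits. Every other assignment loses at least $\varepsilon$.

For a 3-CNF over $x_1,\dots,x_n$ with literals $\ell_{jk}$, take fresh variables $d_{jk}$ and
$$p=2^n\sum_j\Big(\sum_kd_{jk}\ell_{jk}-\sum_{k<k'}d_{jk}d_{jk'}\Big)+\sum_i2^{n-i}x_i .$$
The bracket has maximum 1 if clause $j$ is true, and 0 otherwise. So $\max p$ reveals satisfiability, and BCS is NP-hard. If the formula is satisfiable, every maximizer encodes its lexicographically greatest model.

Now let $Z$ depend on an exposed feature $\exists r'$. Since $\exists r'^-$ interacts with a frustrated feature, we can extend the tree for $x_n$ by a bit $v$ at which $\exists r'^-$ holds iff $x_n=1$.

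Along a line in direction $\exists r'$, the set of maximizers changes only at one threshold. Thus, for every sufficiently small $\eta>0$, we can compute $y$ with $Z(y)\ne Z(y+\eta\,\exists r')$. Add $a$ with rewards $y$, and an edge $r'(a,v)$ of weight $\eta<\varepsilon$. This edge is too light to alter $x_n$, and the answer is $Z(y+\eta x_n\,\exists r')$. By (K2) and closure of $\Delta_2^p$ under complement, the problem is $\Delta_2^p$-hard. This proves Theorem 1. ∎

## 5 Lower Bounds for Conjunctive Queries

This section and the next prove our main result.

**Theorem 2.** *Let $\mathcal T$ have hard RIs and free witnesses, and let ABox weights be rational. Let $q$ be a UCQ whose disjuncts are all connected, or which mentions no individuals. Then optimal-cost certain answering of $q$ is in P, coNP-complete, or NP-hard.*

**Example 2.** Let $\mathcal T$ state, by hard axioms, that three concept names are pairwise disjoint. Let $q$ ask for an $r$-edge whose endpoints share one of these names. BCS is in P, but certain answering is coNP-complete: assert all three names, with weight 1, at every vertex of a graph. With Example 1, this shows that all three cases occur.

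Until Section 6.3, the disjuncts of $q$ are connected. Cleanliness does not depend on weights or on unsatisfied edges, and it has two closure properties that we use throughout.

- It is inherited backwards along maps that respect the individuals of $q$ and preserve features and satisfied edges. In particular, restrictions and anonymous copies of clean assignments are clean.
- The disjoint union of a clean assignment and a clean anonymous assignment is clean.

Let **Good** be the problem of deciding whether a network is good. It is equivalent to the complement of certain answering. We assume:

**(★)** Good has both positive and negative instances, and is not coNP-hard.

It suffices to show, under (★), that Good is in P or NP-complete. In this section we derive three consequences of (★), by reductions from Independent Set. The input is a graph $\Gamma$ with $n$ vertices and a bound $1\le K\le n$. We write $\iota(\Gamma)$ for the independence number, and $m(X)$ for the number of edges inside a vertex set $X$. An anonymous network becomes an input to Good by adding a fixed good network.

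A type is *clean* if it is clean on a single anonymous individual. It is *stable* if no type containing it is cheaper. All types in an optimal assignment are stable.

**Definition 2.** A role feature $Q$ is

- *passive* if every clean stable type is contained in a type of the same cost that contains $Q$;
- *neutral* if, for every network $J$, individual $x$ and $\lambda>0$, $J$ is good iff $J+\lambda Q(x)$ is good.

In a clean optimal assignment, a passive feature can be added at any individual without loss. Such an assignment therefore satisfies every edge $r(u,v)$ for which $u$ has $\exists r$ and $\exists r^-$ is passive.

Let $P=\exists r$ and $Q=\exists r^-$. Consider an anonymous network $G$ with distinct individuals $u,v$. Let $g_{ij}$ be its best value when $P$ is required at $u$ if $i=1$, and $Q$ is required at $v$ if $j=1$. Put
$$\alpha=g_{00}-g_{10},\qquad \beta=g_{00}-g_{01},\qquad \delta=g_{10}+g_{01}-g_{00}-g_{11}.$$
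We call $G$ a *gadget for $r$* if $\delta>0$. This says that demanding both features costs more than the sum of the two separate demands.

**Lemma 5.** *If there is a good gadget for $r$ with $\alpha>0$, and $Q$ is not passive, then $Q$ is neutral.*

*Proof.* Take a clean stable type witnessing that $Q$ is not passive, and give an individual $o$ large rewards for its features. This type is a maximizer, and requiring $Q$ at $o$ loses some $h>0$.

*Step 1: a switch.* We may assume that $\Gamma$ has an isolated vertex 0. Take $o$ and a copy $(G_i,u_i,v_i)$ of the gadget for each vertex $i$. Let $\varepsilon=1/(Cn)$ for a large constant $C$. Add:

- edges $r(u_i,v_j)$ of weight $\varepsilon$, for all ordered adjacent pairs $(i,j)$;
- edges $r(u_i,o)$ of weight $2\varepsilon$;
- rewards $\alpha-\varepsilon(\deg i+1)$ for $P$ at $u_i$, $\beta$ for $Q$ at $v_i$, and $h-\varepsilon(K-\frac12)$ for $Q$ at $o$.

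Let $x_i$, $x'_i$ and $z$ indicate $P$ at $u_i$, $Q$ at $v_i$ and $Q$ at $o$. Up to a constant, the value of an assignment is at most
$$-\sum_i\big(\varepsilon(\deg i+1)x_i+\delta x_ix'_i\big)+\varepsilon\sum_{(i,j)}x_ix'_j+2\varepsilon z\sum_ix_i-\varepsilon(K-\tfrac12)z .\tag{2}$$
Conversely, every value of (2) is attained or exceeded, because the added weights are non-negative. So optimal assignments maximize (2), and attain the relevant $g_{ij}$ on each copy.

The best choice of $x'_i$ is $1-x_i$. With $X=\{i:x_i=1\}$, expression (2) then becomes
$$\varepsilon\big((2z-1)|X|-2m(X)-(K-\tfrac12)z\big).$$

If $\iota(\Gamma)<K$, the maximum is 0, and setting $z=1$ or $x_0=1$ loses at least $\varepsilon/2$. The clean optimal assignments of the parts attain the maximum. They satisfy no added edge, since $\alpha>0$, so their union is clean.

If $\iota(\Gamma)\ge K$, setting $z=0$ or $x_0=0$ loses at least $\varepsilon/2$.

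*Step 2: adding a reward for $P$ or $Q$ preserves goodness.* Suppose $J$ is good but $J+\lambda Q(x)$ is not. Attach $M=O(n)$ copies of the switch to $J$, each by an edge $r(u_0,x)$ of weight $\lambda/M<\varepsilon/2$.

If $\iota(\Gamma)<K$, the union of clean optimal assignments is optimal and satisfies none of these edges. So the network is good. If $\iota(\Gamma)\ge K$, every optimal assignment has $P$ at all copies of $u_0$. It restricts to an optimal assignment of $J+\lambda Q(x)$, so it is not clean.

Thus Good is coNP-hard, contrary to (★). For $P$, use edges $r(x,o)$ instead.

*Step 3: removing a reward for $Q$ preserves goodness.* Let $J+\lambda Q(x)$ be good. Choose $M$ with $\lambda/M<\min(\alpha,\delta/8)$, and make the following changes.

1. Add $M$ copies $(G_i,u_i,v_i)$ of the gadget, with edges $r(u_i,x)$ of weight $\lambda/M$. The network stays good, as these edges are not worth satisfying.
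2. Add reward $\alpha+\delta/2$ for $P$ at each $u_i$. The network stays good by Step 2. All optimal assignments now have $P$ at every $u_i$.
3. Remove the reward $\lambda Q(x)$ and double the weights of the new edges. The optimal assignments do not change.
4. Add reward $\beta+3\delta/4$ for $Q$ at each $v_i$. The network stays good by Step 2.

Relative to $g_{00}$, a copy with $P$ at $u_i$ now contributes at most $\delta/2+2\lambda/M<3\delta/4$, including its edge. An assignment attaining $g_{01}$ contributes $3\delta/4$. So no optimal assignment has $P$ at any $u_i$, and a clean optimal assignment restricts to one of $J$. ∎

**Lemma 6.** *Let $G$ be a gadget for $r$. Suppose some assignment attaining $g_{11}$ is clean on $G$ extended with the edge $r(u,v)$. Then $Q$ is neutral.*

*Proof.* Use the copies and edges of the switch. For $o$, take the individual $v$ of one more copy of $G$, in which $P$ is forced at $u$ by a large reward.

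This time let $x_i,x'_i,z$ indicate the *absence* of the respective features. A copy of $G$ contributes
$$g_{11}+(\alpha+\delta)x+(\beta+\delta)x'-\delta xx',$$
and an edge of weight $w$ contributes $w(1-x-x'+xx')$. A reward subtracts its amount from the corresponding linear coefficient. Since $\alpha+\delta$ and $\beta+\delta$ are positive, non-negative rewards yield (2) again, up to a constant.

If $\iota(\Gamma)<K$, using the given assignment on every copy is optimal. It is clean, because identifying the copies maps every added edge to $r(u,v)$. If $\iota(\Gamma)\ge K$, every optimal assignment attains $g_{01}$ on some copy.

By (★), some clean assignment therefore attains $g_{01}$. By symmetry, some clean assignment attains $g_{10}$.

Now $G+(\beta+\delta/2)Q(v)$ is a good gadget, with $\alpha$ replaced by $\alpha+\delta/2$ and $\delta$ by $\delta/2$. The network $G+(\alpha+\delta/2)P(u)$ is also good, and none of its optimal assignments has $Q$ at $v$. So $Q$ is not passive, and Lemma 5 applies. ∎

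The last lemma deals with parallel edges.

**Lemma 7.** *Let $r_1,\dots,r_k$ be distinct roles with $k\ge2$. Put $P_j=\exists r_j$ and $Q_j=\exists r_j^-$, and suppose $Q_1$ is passive. There are no reward vectors $y,y'$ with both of the following properties.*

1. *Every maximizer of $y$ contains all or none of the $P_j$. Some maximizer contains all, some clean maximizer contains none, and the reward for $P_1$ is positive.*
2. *$y'$ has a clean maximizer. Every proper subset of $\{Q_1,\dots,Q_k\}$ lies in a maximizer of $y'$. The whole set lies in a type, but in no maximizer.*

*Proof.* Suppose they exist. Let $h>0$ be the loss from requiring all $Q_j$ under $y'$. We may assume that $\Gamma$ has no isolated vertex. Take $D=Cn$ disjoint copies of $\Gamma$, for a large constant $C$, and put $\varepsilon=h/(D(K-\frac12))$.

Create an individual $u_i$ with rewards $y$ for each vertex $i$. Then create the following individuals with rewards $y'$, using edges of weight $\varepsilon$:

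- for each ordered adjacent pair $(i,j)$, an individual $v_{ij}$ with an $r_1$-edge from $u_i$ and $r_2,\dots,r_k$-edges from $u_j$;
- one individual $o$ with all $k$ edges from every $u_i$.

Lower the reward for $P_1$ at $u_i$ by $\varepsilon(k\deg i+k-1)$.

In an optimal assignment, each $u_i$ receives a maximizer of $y$ and each $v_{ij}$ a maximizer of $y'$. Let $x_i$ indicate that $u_i$ has the $P_j$, and let $X=\{i:x_i=1\}$. Then $v_{ij}$ contributes $\varepsilon(x_i+(k-1)x_j-x_ix_j)$, and $o$ contributes $\max(\varepsilon(k-1)|X|,\ \varepsilon k|X|-h)$. Up to a constant, the total is
$$\max(0,\ \varepsilon|X|-h)-2\varepsilon\,m(X).$$

If $\iota(\Gamma)<K$, then $X=\emptyset$ is optimal. The clean maximizers realize it and satisfy no edge, so the network is good.

If $\iota(\Gamma)\ge K$, every optimal $X$ is non-empty and independent. Some $v_{ij}$ therefore receives a maximizer of $y'$ containing $Q_2,\dots,Q_k$. This type is not clean, since otherwise passivity would extend it to a maximizer containing $Q_1$ as well. So the network is not good. This contradicts (★). ∎

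## 6 Positive Results for Conjunctive Queries

We continue to assume (★).

### 6.1 A Tight Upper Bound on the Value

We bound $\mathrm{opt}(N)$ by dividing each edge's weight between its endpoints, as in roof duality (Hammer, Hansen, and Simeone 1984). Parallel edges with passive features need a sharper treatment.

An edge is *neutral* if one of its two features is neutral. A non-neutral edge $r(u,v)$ is *pooled at $u$* if $\exists r^-$ is passive.

A *splitting* $\theta$ writes the weight of each edge $e=r(u,v)$ as $\theta(e,u)+\theta(e,v)$, with both terms non-negative. Define
$$f_u(t)=y_u\cdot t-c(t)+\sum_{\substack{e=r(u,v)\text{ not pooled at }u\\ \exists r\in t}}\theta(e,u)+\sum_v\max_R\sum_{e\in R}\theta(e,u).$$
Here $R$ ranges over the sets of edges $r(u,v)$ pooled at $u$ whose features $\exists r$ all lie in $t$, and whose features $\exists r^-$ all lie in one type.

Every assignment satisfies
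$$\mathrm{val}(s)\le\sum_uf_u(s(u))\le\sum_u\max f_u=:U(\theta).\tag{3}$$
Let $U(N)=\min_\theta U(\theta)$. There are boundedly many types, and boundedly many edges between any two individuals. So $U(N)$ and an optimal splitting can be computed by linear programming.

Call $v$ *saturated* if all types $t$ with $y_v\cdot t-c(t)\ge\Phi(y_v)-d_v$ have the same neutral features, where $d_v$ is the total weight of the edges at $v$. All optimal assignments then agree on the neutral features at $v$. Converting edge weight at $v$ into rewards preserves saturation.

**Lemma 8.** *If $N$ is good and both endpoints of every neutral edge are saturated, then $\mathrm{opt}(N)=U(N)$.*

*Proof.* To *cut* an edge $r(u,v)$ is to replace it by rewards for $\exists r$ at $u$ and $\exists r^-$ at $v$ that sum to its weight. Cutting decreases neither the value of any assignment nor $U$. If it preserves the optimum, clean optimal assignments remain clean and optimal.

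*Step 1: neutral edges.* Consider $r(u,v)$ with $\exists r^-$ neutral. If optimal assignments have $\exists r^-$ at $v$, cut the edge by giving all its weight to $u$. Otherwise give it all to $v$. By saturation, the optimum is unchanged.

Hence, if the lemma fails, there is a good network $N$ without neutral edges such that $\mathrm{opt}(N)<U(N)$. Choose one with the fewest edges, and let $s$ be clean and optimal.

For a small $\eta>0$, multiply all rewards and edge weights that $s$ does not collect by $1-\eta$. Also add reward $\eta$ for each feature of each $s(v)$. The gap persists by continuity, and $s$ remains optimal. Every optimal $s'$ now has $s'(v)\supseteq s(v)$ for all $v$ and collects no additional weight. Since each $s(v)$ is stable, $c(s'(v))=c(s(v))$ for all $v$.

*Step 2: every edge gives a gadget.* Let $e=r(u,v)$ have weight $w$. Let $G$ be an anonymous copy of $N-e$, with parameters $\alpha,\beta,\delta$. Then
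$$\mathrm{opt}(N)=g_{00}+\mu,\qquad\text{where }\mu=\max(0,\ w-\alpha-\beta-\delta).$$
If $\delta\le0$, then $w\le(\alpha+\mu)+(\beta+\mu)$. We could cut $e$ into rewards of at most $\alpha+\mu$ and $\beta+\mu$, and the optimum would not change. This contradicts minimality, so $\delta>0$.

If $s$ satisfied $e$, Lemma 6 would make $e$ neutral. So $s$ satisfies no edge, $G$ is good, and each $s(v)$ is a maximizer of $y_v$.

Next, $\alpha+\beta>0$. Otherwise there are optimal assignments $s_1$ with $\exists r$ at $u$ and $s_2$ with $\exists r^-$ at $v$. By Step 1, replacing $s(u)$ by $s_1(u)$ and $s(v)$ by $s_2(v)$ loses nothing and gains $w$, which is impossible.

Orient each edge as $r(u,v)$ with $\alpha>0$. By Lemma 5, $\exists r^-$ is passive, so the edge is pooled at $u$. No maximizer of $y_u$ contains $\exists r$, since substituting it for $s(u)$ would give $\alpha=0$.

*Step 3: the remaining gap.* Give each edge's whole weight to its tail. Then $f_u(s(u))=\Phi(y_u)$, and these numbers sum to $\mathrm{opt}(N)$. Because of the gap, $f_u(t)>\Phi(y_u)$ for some $u$ and $t$.

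Fix sets $R_v$ attaining the maxima in $f_u(t)$. Let $p$ be the reward vector that sums the weights of their edges on the corresponding features at $u$. Write
$$L(t')=\Phi(y_u)-\big(y_u\cdot t'-c(t')\big).$$
Then $L(t)<p\cdot t$, and $L(t')>0$ for every type $t'$ that meets the support of $p$.

Choose a generic $p'\le p$ close to $p$ and with the same support. Among types meeting this support, the ratios $L(t')/(p'\cdot t')$ then differ whenever the intersections with the support differ. Let $\lambda\in(0,1)$ be the least ratio, attained by $t^*$, and put $y=y_u+\lambda p'$. Both $s(u)$ and $t^*$ are maximizers of $y$. Every maximizer of $y$ either misses the support of $p$ or meets it exactly as $t^*$ does.

Let $R_v^*$ consist of the edges of $R_v$ whose feature at $u$ lies in $t^*$. Suppose that, for every $v$, the features at $v$ of the edges in $R_v^*$ lie in one maximizer of $y_v$. Using these maximizers together with $t^*$ improves $s$ by at least $p\cdot t^*-L(t^*)>0$, which is impossible.

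So for some $v$ there is a minimal subset $\{r_1(u,v),\dots,r_k(u,v)\}$ of $R_v^*$ whose features at $v$ lie in no maximizer of $y_v$. They do lie in a type, by the definition of $R_v$. Passivity gives $k\ge2$. Now $y$ and $y_v$ contradict Lemma 7. ∎

### 6.2 Reduction to Classical Query Answering

Say that an edge $e$ is *charged at $u$* if $\theta(e,u)>0$.

**Lemma 9.** *A clean assignment $s$ has value $U(\theta)$ iff:*

- **(S1)** *each $s(u)$ maximizes $f_u$; and*
- **(S2)** *$s$ satisfies every edge $r(u,v)$ that is charged at $u$ and has $\exists r\in s(u)$.*

*Proof.* The two conditions give equality in (3). Conversely, equality gives (S1), and gives (S2) for edges not pooled at $u$. It also makes $s$ optimal, so passivity gives (S2) for pooled edges. ∎

These conditions use only a bounded amount of information about each individual and each adjacent pair.

The *shape* of an adjacent pair $(u,v)$ records the roles $r$ with an edge $r(u,v)$, and the endpoints at which each edge is charged. The *label* of $u$ records the set of types maximizing $f_u$, the set of shapes of its pairs, and its name if it is an individual of $q$.

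Consider the finitely many labels that arise from splittings of networks in which every individual is saturated. For each such label, fix a *representative* individual, together with its network and splitting.

A *list instance* consists of a set $V$ of individuals with such labels, and a graph on $V$ whose adjacent pairs carry shapes. Each shape must occur, suitably oriented, in the labels of both endpoints. Each individual of $q$ must belong to $V$ and have a label with its name. The shapes determine edges and their charges.

We also attach *leaves*. If $u\in V$ has representative $\hat u$, it gets one leaf for each neighbour $\hat v$ of $\hat u$. The edges from $u$ to this leaf copy those edges from $\hat u$ to $\hat v$ that are both pooled and charged at $\hat u$. They are charged only at $u$.

A *solution* is a clean assignment to $V$ and the leaves that satisfies (S2) and gives each $u\in V$ a type listed in its label. The *list problem* asks whether a solution exists.

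**Lemma 10.** *Good and the list problem are polynomial-time equivalent.*

*Proof.* *From Good to the list problem.* Enumerate the neutral features. At every individual, add reward $2^jC$ for the $j$th one, with $C$ larger than the sum of all weights, rewards and type costs. Every individual becomes saturated. By neutrality, goodness is unchanged.

Compute an optimal splitting and take the resulting list instance. By Lemmas 8 and 9, the network is good iff it has a clean assignment satisfying (S1) and (S2). Any solution restricts to such an assignment. Conversely, such an assignment extends to a solution: give each leaf the type of an actual neighbour with the corresponding shape.

*From the list problem to Good.* We put weights on the edges of a list instance with $|V|=n$. Start by giving each $u\in V$ the rewards of $\hat u$. Put each pooled share $\theta(e,\hat u)$ on the corresponding leaf edge, and turn each unpooled share into a reward.

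For each neighbour $v\in V$ of $u$, choose a neighbour $\hat v$ of $\hat u$ with the same shape. For each edge $e$ between $\hat u$ and $\hat v$, move an amount $\varepsilon\,\theta(e,\hat u)$ from the corresponding leaf edge or reward to the corresponding edge between $u$ and $v$. Here $\varepsilon=1/(C'n)$ for a large constant $C'$.

This defines a network $N$ with positive edge weights. It also defines a splitting $\theta'$, in which each individual's share is what it contributed. The splitting has the prescribed charges. By homogeneity, $f_u=f_{\hat u}$ for $u\in V$, while $f=-c$ at a leaf.

Every $u\in V$ is saturated. Indeed, each type with the wrong neutral features misses the saturation threshold at $\hat u$ by a fixed positive margin, and the neighbours of $u$ contribute only $O(n\varepsilon)$ additional weight. No leaf edge is neutral. So Lemma 8 applies to $N$.

We claim that the list instance has a solution iff $N$ is good and $U(N)=U(\theta')$. The "if" direction follows from Lemmas 8 and 9.

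For the converse, take a solution. Consider a leaf with type $t$, and let $S\subseteq t$ be the features at the leaf of its satisfied edges. They are all passive. By free witnesses, each $S'\subseteq S$ has a cheapest containing type inside $t$. That type is clean and stable, so adding another feature of $S$ does not increase the least cost. By induction from $S'=\emptyset$, some type between $S$ and $t$ has cost 0.

Shrink every leaf's type in this way. The assignment remains clean and now satisfies (S1) everywhere. By Lemma 9 its value is $U(\theta')$, so $N$ is good and $U(N)=U(\theta')$.

The equality $U(N)=U(\theta')$ can be tested in polynomial time, which completes the reduction. ∎

**Lemma 11.** *The list problem is in P or NP-complete.*

*Proof.* We express its complement as in (K3). The data signature has a concept name $L_\ell$ for each label, and a role name $E$ for each admissible triple of label, shape and label. The TBox contains $\mathcal T_\infty$ and the following axioms.

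- The $L_\ell$ are pairwise disjoint, and each $E$ implies its two endpoint labels.
- Each $L_\ell$ implies the disjunction of fresh names $X_t$, over the types $t$ listed in $\ell$. The $X_t$ are pairwise disjoint, and $X_t\sqsubseteq B$ for every basic concept $B\in t$.
- $X_t\sqcap\exists E.X_{t'}\sqsubseteq\bot$ whenever $(t,t')$ violates (S2) for the shape of $E$.
- $L_\ell\sqcap X_t\sqsubseteq\exists p_R$ for each leaf of $\ell$. Here $R$ consists of the roles $r$ on that leaf's edges with $\exists r\in t$, and $p_R$ is a fresh role included in every $r\in R$.

In $q$, replace the individuals by answer variables. Replace each atom $r(x,x')$ by the disjunction of:

- the atom itself;
- $E(x,x')\wedge X_t(x)\wedge X_{t'}(x')$, whenever $(t,t')$ satisfies an edge of $E$'s shape that implies $r$ under the RIs, and likewise for $E(x',x)$;
- $x=x'\wedge X_t(x)$, whenever $t$ contains the loop feature of $r$.

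Multiply out and eliminate equalities, dropping disjuncts that equate distinct answer variables.

Finally, add disjuncts that detect malformed inputs: an $E$-loop, incompatible $E$-assertions on one pair, or an answer variable without a label bearing the right name. The last condition is expressed by a fresh defined concept name. Inputs with conflicting labels are inconsistent. So on every malformed input the tuple is a certain answer, and all other inputs encode list instances.

From a countermodel we read off a solution, using the $X_t$ on $V$ and the $p_R$-successors for the leaves. Add the satisfied edges and prescribed loops to the countermodel, closed under the RIs. This changes no basic concept, and by the rewriting it creates no match of $q$. So the assignment is clean.

Conversely, let a solution be clean via $\mathcal M$ and $\pi$. Adjoin $V$ to the domain of $\mathcal M$, and interpret the original symbols by pulling back along $\mathrm{id}\cup\pi$. Interpret $L_\ell$, $E$ and $X_t$ on $V$ as prescribed, and let $p_R$ lead to the images of the leaves. This is a model of the TBox. Any match of the rewritten query would project to a match of $q$ in $\mathcal M$. The lemma now follows from (K3). ∎

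### 6.3 Proof of Theorem 2

Suppose first that the disjuncts are connected. If (★) fails, Good is trivial or coNP-hard. Otherwise it is in P or NP-complete, by Lemmas 10 and 11. Complementing gives the theorem.

Now suppose $q$ mentions no individuals. Let $q_1,\dots,q_m$ be the UCQs obtained by choosing one connected component from each disjunct, and let $\mathcal G_j$ be the class of networks that are good for $q_j$. The networks good for $q$ form $\bigcup_j\mathcal G_j$. Discard classes until none is contained in another.

A disjoint union belongs to $\mathcal G_j$ iff all its parts do. Let $N_j$ be the disjoint union of one member of $\mathcal G_j\setminus\mathcal G_k$ for each $k\ne j$. Then $N\sqcup N_j$ is good for $q$ iff $N\in\mathcal G_j$, so every $\mathcal G_j$ reduces to the union.

If some $\mathcal G_j$ is coNP-hard, so is the union. Otherwise each is in P or NP-complete, and the same holds for the union. ∎

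## 7 Conclusion

For coherent DL-Lite ontologies with hard role inclusions, atomic queries under optimal-cost semantics are either tractable or attain the worst-case bound $\Delta_2^p$. In the tractable case, an algorithm can delete the assertions over frustrated roles and use submodular optimization. With free witnesses, the separation between tractable and hard queries extends to all UCQs with connected disjuncts or without individuals. This includes consistent answering of these queries over maximum-weight repairs in $\text{DL-Lite}_{\text{bool}}^{\mathcal H}$.

Our proof of Theorem 2 gives no procedure for deciding which case applies, and does not determine the exact complexity in the NP-hard case. It also leaves out soft role inclusions and costly witnesses. These can imitate closed predicates, whose classification is known to meet serious obstacles (Lutz, Seylan, and Wolter 2019). Finally, with soft axioms our lower bounds use rational ABox weights, and integer weights may admit further tractable cases.
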